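# An Elementary Proof of the Achievable Rates in Multi-User Non-Linearly Separable Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the distributed computing problem of Khalesi, Tanha, Malak and Elia. In it, $K$ users request polynomials in $L$ subfunction outputs, with individual degrees below $P$ and at most $\Gamma$ outputs in each monomial. A server computes at most $\Gamma$ subfunctions, uses a window of $\Lambda$ exponents of each, and reaches at most $\Delta$ users. For $\Delta\mid K$ and $\Lambda\mid P$, those authors bound the number of servers needed for lossless recovery, first in closed form and then through a flow-based assignment of monomials to tiles. Both proofs use a blockwise multilinear singular value decomposition (SVD).

We prove both bounds by one direct count: a group of users can be served on a tile with one server per user, or with one server per monomial. The scheme needs no rank assumption, no SVD and no flow computation. The same argument gives the multi-shot bounds. It also covers the enlarged tiles of the original paper, provided that the zeroth power is not charged to the window.

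## I. Introduction

When a computation is spread over many servers, each server can carry out only part of the work and can deliver its result to only some of the users. A basic question is how many servers these two limits make necessary.

Khalesi, Tanha, Malak and Elia [1] studied this question for *non-linearly separable* demands, meaning polynomials in the outputs of $L$ basis subfunctions. Their main results, [1, Theorems 1 and 2], are upper bounds on the number of servers $N$, and hence lower bounds on the system rate $K/N$. We give a short proof of both. The following example contains the whole idea.

**Example 1.** Let $K=\Delta=3$, $L=3$, $\Gamma=2$ and $P=\Lambda=2$. In terms of the outputs $W_1,W_2,W_3$, the most general demand of user $k$ is

$$
F_k=(a_{k,1}+a_{k,2}W_1+a_{k,3}W_2+a_{k,4}W_1W_2)+(a_{k,5}W_3+a_{k,6}W_1W_3)+(a_{k,7}W_2W_3).
$$

Each bracket involves only two outputs, so a single server can evaluate it. The first bracket has more monomials than there are users, so we let three servers evaluate it, one for each user. The other two brackets have fewer monomials than there are users. For these, three more servers broadcast $W_3$, $W_1W_3$ and $W_2W_3$, and each user applies its own coefficients. Six servers thus suffice for all demands.

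### A. Related Works

The multi-user problem with linear demands was studied by Khalesi and Elia, over finite fields in [2] and over the reals in [3]. The tessellated scheme of [3] cuts the demand matrix into blocks and applies an SVD to each block. It builds on the fixed-support factorization theory of Le, Riccietti and Gribonval [4]. In particular, [4, Lemma 3.5] shows that a union of rectangles can carry an arbitrary matrix once each rectangle is given as many rank-one terms as its shorter side. The factors there are also computed by SVD.

The work [1] extends this approach to tensors. Its first proof uses equivalence classes of rank-one supports, two support lemmas, a masking procedure and a multilinear SVD, and its results are stated for full-rank subtensors. Its second proof adds an iterative maximum-flow algorithm with a greedy fallback.

The model, the tiles and the bounds below are those of [1], and the division into blocks goes back to [3], [4]. Our two ways of serving a block are the familiar factorizations $\mathbf A=\mathbf I\mathbf A=\mathbf A\mathbf I$. Namboodiri, Peter, Malak and Elia use the second one for a narrow leftover block in the linear setting [5, footnote 4], where their main construction improves on [3] by a nullspace method. What we add is the observation that these two factorizations already yield the achievability theorems of [1]. No result from these papers is used in our proofs.

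### B. Our Contributions

Throughout, the degree bound $P$ and the window length $\Lambda$ are common to all subfunctions, and $\Delta\mid K$ and $\Lambda\mid P$, as in the theorems of [1].

- **One proof of both bounds:** A single count gives the closed-form bound (Theorem 1) and the assignment-based bound (Theorem 2) for arbitrary demand coefficients. Remark 2 states the convention that the enlarged tiles of [1] require.
- **No flow computation:** The capacity constraints in [1, Algorithm 1] hold automatically, so each monomial may be placed in any tile that contains it. Proposition 1 gives one placement with explicit tile loads.
- **The multi-shot case:** The bounds of [1, Theorems 3 and 4] follow by bundling signals (Theorem 3 in the Appendix).

**Notations.** We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $[[a:b]]=\{a,\dots,b\}$. For $\mathbf p\in[P]^L$, the set of *active* coordinates is $\operatorname{act}(\mathbf p)=\{\ell:p_\ell>1\}$.

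## II. System Model

We recall the model of [1]. Its parameters are positive integers $K,L,P$, $\Gamma\le L$, $\Delta\mid K$ and $\Lambda\mid P$. Put $m=P/\Lambda$.

*a) Demand Phase:* The basis subfunctions have real outputs $W_1,\dots,W_L$. An index tuple $\mathbf p\in[P]^L$ stands for the monomial $M_{\mathbf p}=\prod_{\ell}W_\ell^{p_\ell-1}$. The *admissible* tuples form the set

$$
\mathcal U=\{\mathbf p\in[P]^L:\ |\operatorname{act}(\mathbf p)|\le\Gamma\}.
$$

User $k\in[K]$ requests $F_k=\sum_{\mathbf p\in\mathcal U}c_{k,\mathbf p}M_{\mathbf p}$, with arbitrary real coefficients.

*b) Non-Linear Computing Phase:* The index range $[P]$ is covered by $m$ *windows* $I_1,\dots,I_m\subseteq[P]$. The *standard windows* are

$$
I_j=[[(j-1)\Lambda+1:j\Lambda]],\qquad j\in[m]. \tag{1}
$$

Server $n$ is given a set $\mathcal S_n\subseteq[L]$ of at most $\Gamma$ subfunctions, and one window for each $\ell\in\mathcal S_n$. It may compute $M_{\mathbf p}$ if $p_\ell$ lies in that window for every $\ell\in\mathcal S_n$, and $p_\ell=1$ for every $\ell\notin\mathcal S_n$.

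With the standard windows, the exponents of $W_\ell$ used by a server span at most $\Lambda$ consecutive values, which is the multiplication constraint of [1]. We allow any $m$ windows that cover $[P]$, so as to include the other tile shapes that occur in [1] (see Remark 2).

*c) Communication Phase:* Server $n$ sends one linear combination $z_n=\sum_{\mathbf p}e_{n,\mathbf p}M_{\mathbf p}$ of its monomials to a set $\mathcal T_n$ of at most $\Delta$ users. User $k$ forms $\sum_n d_{k,n}z_n$, where $d_{k,n}=0$ unless $k\in\mathcal T_n$. The scheme is *lossless* if this sum equals $F_k$, as a polynomial in $W_1,\dots,W_L$, for every $k$. Its rate is $R=K/N$.

## III. Problem Formulation in Tensor Form

Let $\bar{\mathcal F}=(c_{k,\mathbf p})$, $\bar{\mathcal E}=(e_{n,\mathbf p})$ and $\mathbf D=(d_{k,n})$, with unused entries set to zero. Comparing coefficients shows that a scheme is lossless exactly when

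$$
c_{k,\mathbf p}=\sum_{n\in[N]}d_{k,n}e_{n,\mathbf p}\qquad\text{for all }k,\mathbf p .
$$

This is the factorization $\bar{\mathcal F}=\bar{\mathcal E}\times_1\mathbf D$ of [1]. We will obtain it by describing the signals directly, for which one definition suffices.

**Definition 1.** Let $\beta=(\mathcal Q,\mathbf j)$, where $\mathcal Q\subseteq[L]$ has size $\Gamma$ and $\mathbf j\in[m]^{\mathcal Q}$. The *tile* with label $\beta$ is

$$
\mathcal R_\beta=\{\mathbf p:\ p_\ell\in I_{j_\ell}\text{ for }\ell\in\mathcal Q,\ \ p_\ell=1\text{ for }\ell\notin\mathcal Q\}.
$$

There are $n_{\mathcal P}=\binom L\Gamma m^\Gamma$ labels. An *assignment* is a partition of $\mathcal U$ into sets $\mathcal R^*_\beta\subseteq\mathcal R_\beta$, some of which may be empty.

By the rule of the computing phase, one server can compute all the monomials of one tile.

## IV. Main Results

We first prove the closed-form bound. The refined bound is an intermediate line of the same proof.

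### A. Achievable System Rate

**Theorem 1** (cf. [1, Theorem 1]). *Let $\Delta\mid K$ and $\Lambda\mid P$. For any $P/\Lambda$ windows covering $[P]$, and in particular for the standard ones, every collection of demands has a lossless scheme with*

$$
N\le\frac K\Delta\binom L\Gamma\min(\Delta,\Lambda^\Gamma)\Big(\frac P\Lambda\Big)^{\Gamma}. \tag{2}
$$

*Proof.*

*Step 1: Splitting the demands.* Every $\mathbf p\in\mathcal U$ lies in a tile: enlarge $\operatorname{act}(\mathbf p)$ to a set $\mathcal Q$ of size $\Gamma$, and for each $\ell\in\mathcal Q$ choose a window containing $p_\ell$. Placing each tuple in one such tile gives an assignment. Now fix any assignment. Then

$$
F_k=\sum_\beta F_{k,\beta},\qquad\text{where}\quad F_{k,\beta}=\sum_{\mathbf p\in\mathcal R^*_\beta}c_{k,\mathbf p}M_{\mathbf p}.
$$

*Step 2: Serving the pieces.* Divide the users into $K/\Delta$ groups of size $\Delta$. For each group $\mathcal G$ and each label $\beta$, use whichever of the following rules takes fewer servers, breaking ties arbitrarily.

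- **(a) One server per user.** For each $k\in\mathcal G$, a server computes $F_{k,\beta}$ and sends it to user $k$. This takes $\Delta$ servers.
- **(b) One server per monomial.** For each $\mathbf p\in\mathcal R^*_\beta$, a server computes $M_{\mathbf p}$ and sends it to all of $\mathcal G$. Each $k\in\mathcal G$ then forms the linear combination $F_{k,\beta}$. This takes $|\mathcal R^*_\beta|$ servers.

Every server works within one tile and transmits within one group, so all constraints hold. User $k$ obtains each $F_{k,\beta}$ and adds them to get $F_k$.

*Step 3: Counting.* The number of servers is

$$
N=\frac K\Delta\sum_\beta\min\big(\Delta,|\mathcal R^*_\beta|\big). \tag{3}
$$

The sum is at most $\Delta\,n_{\mathcal P}$. It is also at most

$$
\sum_\beta|\mathcal R^*_\beta|=|\mathcal U|\le\binom L\Gamma P^\Gamma=\Lambda^\Gamma n_{\mathcal P},
$$

because an admissible tuple is determined by a $\Gamma$-set containing its active coordinates, together with its entries on that set. These two estimates give (2). ∎

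**Remark 1.** Let $\mathbf A$ be the block of $\bar{\mathcal F}$ with rows $\mathcal G$ and columns $\mathcal R^*_\beta$. Rule (a) factors it as $\mathbf I\mathbf A$, and rule (b) factors it as $\mathbf A\mathbf I$. Hence every entry of $\mathbf D$ and $\bar{\mathcal E}$ is $0$, $1$ or a demand coefficient, and the rank of $\mathbf A$ plays no role.

### B. Refined System Rate via Tile Assignment

The second theorem of [1] is stated for the output of [1, Algorithm 1]. That algorithm joins each $\mathbf p\in\mathcal U$ to the tiles containing it, and gives tile $\beta$ the capacity $|\mathcal R_\beta|$. It then uses a maximum flow to place as many tuples as the capacities allow, and stops if all are placed. Otherwise it places one tuple greedily and repeats.

**Theorem 2** (cf. [1, Theorem 2]). *Under the hypotheses of Theorem 1, the algorithm stops in its first iteration and returns an assignment. For this assignment, and for every other one, every collection of demands has a lossless scheme with*

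$$
N\le\frac K\Delta\sum_\beta\min\big(\Delta,|\mathcal R^*_\beta|\big).
$$

*The right-hand side never exceeds that of (2).*

*Proof.* Every assignment respects the capacities, since $\mathcal R^*_\beta\subseteq\mathcal R_\beta$. An assignment exists by Step 1, so the first maximum flow places all tuples. Steps 2 and 3 apply to any assignment and give the remaining claims. ∎

**Remark 2** (The tiles of [1]). Three descriptions of the windows occur in [1]:

1. the standard windows (1), which give the stated tile size $\Lambda^\Gamma$;
2. the windows $\{1\}\cup[[(j-1)\Lambda+1:j\Lambda]]$, which give the tile *closures*;
3. the windows $\{1\}\cup\big([[(j-1)\Lambda+2:j\Lambda+1]]\cap[P]\big)$, which give the closures in [1, Example 4].

Each family consists of $m$ sets covering $[P]$, so Theorems 1 and 2 apply to all three. With family 1, the multiplication constraint of [1] holds literally. With families 2 and 3, it holds when the factor $W_\ell^0=1$ is not counted.

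This proviso is needed for the bound to hold for every output of the algorithm, whatever the proof. Take $K=\Delta=L=\Gamma=\Lambda=1$ and $P=2$. In families 2 and 3 one tile contains both tuples, and placing them there gives the bound $N\le1$. If the zeroth power were counted, each server would hold one monomial, and the demand $1+W_1$ would need two servers.

The theorems are now proved. For numerical use, we also record an assignment whose loads can be written down.

**Proposition 1.** *Assume $1\in I_1$, and put $J_j=I_j\setminus(I_1\cup\dots\cup I_{j-1})$. Place $\mathbf p\in\mathcal U$ in the tile $(\mathcal Q,\mathbf j)$, where $\mathcal Q$ is $\operatorname{act}(\mathbf p)$ padded to size $\Gamma$ with the smallest inactive coordinates, and $p_\ell\in J_{j_\ell}$ for $\ell\in\mathcal Q$. Let $a=a(\mathcal Q)\ge0$ be the largest integer with $[a]\subseteq\mathcal Q$. Then*

$$
|\mathcal R^*_{(\mathcal Q,\mathbf j)}|=\prod_{\ell\in[a]}|J_{j_\ell}|\prod_{\ell\in\mathcal Q\setminus[a]}\big|J_{j_\ell}\setminus\{1\}\big|. \tag{4}
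$$

*Proof.* Padding produces $\mathcal Q$ exactly when $\operatorname{act}(\mathbf p)\subseteq\mathcal Q$ and each element of $\mathcal Q\setminus\operatorname{act}(\mathbf p)$ is smaller than each element of $[L]\setminus\mathcal Q$. By the definition of $a$, this means

$$
\mathcal Q\setminus[a]\subseteq\operatorname{act}(\mathbf p)\subseteq\mathcal Q .
$$

So $p_\ell$ ranges over $J_{j_\ell}$ for $\ell\in[a]$, ranges over $J_{j_\ell}\setminus\{1\}$ for $\ell\in\mathcal Q\setminus[a]$, and equals $1$ elsewhere. ∎

The padding rule is the classical lexicographic shelling of a uniform matroid; see [6].

## V. Numerical Evaluation

Consider the parameters of [1, Example 4]: $K=\Delta=6$, $L=3$, $\Gamma=2$, $P=6$ and $\Lambda=3$. There are $91$ admissible tuples, and (2) gives $72$ servers. Formulas (3) and (4) give the following values, with $\mathbf j$ in the order $(1,1),(1,2),(2,1),(2,2)$.

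| $\mathcal Q$ | Loads for windows $\{1,2,3\},\{4,5,6\}$ | Servers | Loads for windows $\{1,2,3,4\},\{1,5,6\}$ | Servers |
|---|---|---|---|---|
| $\{1,2\}$ | 9, 9, 9, 9 | 24 | 16, 8, 8, 4 | 22 |
| $\{1,3\}$ | 6, 9, 6, 9 | 24 | 12, 8, 6, 4 | 22 |
| $\{2,3\}$ | 4, 6, 6, 9 | 22 | 9, 6, 6, 4 | 22 |
| Total | 91 | **70** | 91 | **66** |

The second pair of windows is the one used in [1]. We thus recover by hand the value $N=66$ that is obtained there by the flow algorithm.

## VI. Discussion and Conclusions

Both achievability bounds of [1] follow from choosing, for each tile, between sending the users' partial sums and sending the monomials. The resulting tasks and links can be fixed before the demands are known.

The proof also explains the two regimes of (2). If $\Delta\le\Lambda^\Gamma$, rule (a) alone meets the bound, so no server needs to reach more than one user. If $\Delta\ge\Lambda^\Gamma$, rule (b) alone meets it, so no server needs to compute more than one monomial.

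An SVD can save servers on a block of deficient rank, but neither bound reflects that saving. We make no claim that the bounds are optimal. It would be interesting to know how far the nullspace method of [5] lowers them under the multiplication constraint.

## Appendix: Multi-Shot Scenario

In the $T$-shot model of [1], each server sends up to $T$ signals. Its subfunctions, windows and user set are the same in all shots, and each user combines all received signals linearly.

**Theorem 3** (cf. [1, Theorems 3 and 4]). *Under the hypotheses of Theorem 1, every assignment gives a lossless $T$-shot scheme with*

$$
N\le\frac K\Delta\sum_\beta\left\lceil\frac{\min(\Delta,|\mathcal R^*_\beta|)}{T}\right\rceil .
$$

*For each family of windows in Remark 2, some assignment gives*

$$
N\le\frac K\Delta\binom L\Gamma\left\lceil\frac{\min(\Delta,\Lambda^\Gamma)}{T}\right\rceil\Big(\frac P\Lambda\Big)^\Gamma .
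$$

*Proof.* The $\min(\Delta,|\mathcal R^*_\beta|)$ signals that Step 2 creates for a pair $(\mathcal G,\beta)$ all use the tile $\mathcal R_\beta$ and go to users in $\mathcal G$. One server can therefore send any $T$ of them, which proves the first bound.

For the second bound, shrink the windows to sets of size $\Lambda$ that still cover $[P]$. In families 1 and 2, take the sets (1). In family 3, delete the index $1$ from every window except the last. Step 1, applied to the smaller windows, gives an assignment with $|\mathcal R^*_\beta|\le\Lambda^\Gamma$ for all $\beta$. Substituting this into the first bound completes the proof. ∎
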